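# Value Iteration as Fictitious Play: Limits of Error-Aware KL Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

With a constant Kullback–Leibler (KL) coefficient, value iteration averages out bounded i.i.d. zero-mean errors. Geometric Value Iteration (GVI) seeks a better average by letting the coefficient react to the size of the errors. We determine a price of this reaction.

Take any bounded stationary rule that sets the coefficient from the true error norms, and let these norms be i.i.d. and bounded away from zero and infinity. Suppose the rule beats uniform averaging in mean error magnitude or in variance. We construct zero-mean i.i.d. noise with the same norms under which, with probability as close to one as desired, value iteration approximately simulates fictitious play in any given two-action polymatrix game.

Three lower bounds follow, and they apply to the error-norm rule of GVI for all values of its hyperparameters. The loss can oscillate forever, in nine states for GVI. When the loss does tend to zero, this can take a number of iterations doubly exponential in the number of states. Predicting whether it tends to zero is PSPACE-hard. On the same instances, a constant coefficient has expected loss $O(1/\sqrt k)$, uniformly in their size. We trace the phenomenon to one factor in the GVI update and give an error bound for the update without it.

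## 1. Introduction

KL regularization makes the policy of approximate value iteration depend on the sum of all past value estimates. Errors therefore enter the performance bound through their average, and bounded independent zero-mean errors cancel (Azar et al., 2012; Vieillard et al., 2020a). Even biased i.i.d. errors have a simple effect: the algorithm solves a Markov decision process (MDP) with a shifted reward.

Kitamura et al. (2021) observed that a time-varying coefficient turns this average into a weighted one. Their algorithm, GVI, raises the coefficient after a large error and then lets it decay, with the aim of suppressing oscillation. Their bound contains the weighted average of the errors and a second term that measures the variation of the coefficient. Under persistent noise the second term need not vanish, so the bound does not describe the long-run behavior. One might hope that a sharper analysis or a better rule would give both error awareness and convergence.

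In this paper, we rule this out for stationary rules based on the error norms (Theorem 3). Weights that depend on the noise can clearly create a bias. The main point is that this bias is *not a shift of the reward*. An error keeps propagating after it is made, and it meets a different weight at each step. A state and its predecessors then disagree about the worth of the same action. We use this disagreement to make the states behave as players of an arbitrary two-action polymatrix game (Theorem 5). Perpetual oscillation, doubly exponential convergence time and PSPACE-hardness follow. For GVI, all that is needed is a single state whose reward is a two-valued fair lottery.

Section 2 fixes notation. Section 3 states the lower bounds, and Section 4 derives them from the simulation theorem. Section 5 analyzes a modified update. Section 6 covers earlier work and the scope of the results, and Section 7 concludes. The longer proofs are in the appendices.

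## 2. Background and Notations

We work with a finite MDP $\{\mathcal S,\mathcal A,P,r,\gamma\}$, where $\gamma\in(0,1)$. Write $\langle f,g\rangle(s)=\sum_a f(s,a)g(s,a)$, $(Pv)(s,a)=\sum_{s'}P(s'|s,a)v(s')$ and $T_\pi q=r+\gamma P\langle\pi,q\rangle$. The values of a policy $\pi$ are $q_\pi,v_\pi$, and the optimal values are $q_*,v_*$. All norms are supremum norms.

**Value iteration with a dynamic KL coefficient.** Given coefficients $\lambda_k>0$, put $\eta_k=1/\lambda_k$. Starting from $q_0=0$ and the uniform policy $\pi_0$, iterate

$$
\begin{cases}
\pi_{k+1}\propto\pi_k\exp(\eta_kq_k),\\
v_k=\langle\pi_{k+1},q_k\rangle-\lambda_k\mathrm{KL}(\pi_{k+1}\|\pi_k)=\lambda_k\ln\langle\pi_k,\exp(\eta_kq_k)\rangle,\\
q_{k+1}=r+\gamma Pv_k+\epsilon_{k+1}.
\end{cases}\tag{1}
$$

Note that $\pi_1=\pi_0$ and $v_0=0$. The *loss* is $L_k=\|q_*-q_{\pi_k}\|$, and $Z_k=\sum_{j=1}^k\eta_j$.

With $q_{\max}=\sup_k\|q_k\|$, Theorem 2 of Kitamura et al. (2021) reads

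$$
L_{k+1}\le\frac{2}{(1-\gamma)(\eta_0+Z_k)}\Bigg(\Big\|\sum_{j=1}^k\eta_j\epsilon_j\Big\|+\Big(\eta_{k+1}+\eta_0+\sum_{j=0}^k|\eta_{j+1}-\eta_j|\Big)q_{\max}+\gamma\ln|\mathcal A|\Bigg).\tag{2}
$$

We quote it only for comparison. It motivates the GVI rule

$$
\lambda_k=\max(\alpha_1\|\epsilon_k\|,\ \alpha_2\lambda_{k-1}),\qquad \alpha_1,\lambda_0>0,\quad \alpha_2\in(0,1).\tag{3}
$$

The *lagged* GVI rule uses $\|\epsilon_{k-1}\|$ in place of $\|\epsilon_k\|$, with $\epsilon_0=0$.

## 3. Limits of Error-Aware KL Regularization

A *rule* gives $\eta_k$ as a measurable function of the norms $e_j=\|\epsilon_j\|$, $1\le j\le k$. Let these norms be i.i.d. with a law $\mu$ on $[e_{\min},e_{\max}]\subset(0,\infty)$, and extend them to an i.i.d. sequence indexed by $\mathbb Z$.

The rule is **stationary** for $\mu$ if there are constants $0<\eta_{\min}\le\eta_{\max}$ and a measurable $f$ with values in $[\eta_{\min},\eta_{\max}]$ such that, almost surely,

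$$
\eta_k\in[\eta_{\min},\eta_{\max}]\ \text{ for } k\ge1,\qquad \eta_k-\tilde\eta_k\to0,\qquad\text{where }\tilde\eta_k=f(e_k,e_{k-1},\dots).
$$

Put $\bar\eta=\mathbb E\tilde\eta_0$. The rule is **responsive** if $\mathbb E[\tilde\eta_t\mid e_0]$ is nonconstant for some $t\ge0$.

There are two usual reasons to weight the errors: to lower their mean magnitude, and to lower the variance of their mean when the signs are symmetric. Either gain requires responsiveness.

**Proposition 1.** *A stationary rule that is not responsive satisfies, almost surely,*

$$
\lim_k\frac{1}{Z_k}\sum_{j=1}^k\eta_je_j=\mathbb Ee_0,\qquad \lim_k\frac{k}{Z_k^2}\sum_{j=1}^k\eta_j^2e_j^2\ge\mathbb Ee_0^2 .
$$

*The right-hand sides are the limits obtained with a constant coefficient.*

*Proof.* By the ergodic theorem, the limits are $\mathbb E[\tilde\eta_0e_0]/\bar\eta$ and $\mathbb E[\tilde\eta_0^2e_0^2]/\bar\eta^2$. Use $\mathbb E[\tilde\eta_0\mid e_0]=\bar\eta$ and conditional Jensen. ∎

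Now let $(\xi_j)$ be i.i.d. copies of a real variable $\xi$ with $\mathbb E\xi=0$ and $|\xi|\sim\mu$, and feed the rule $e_j=|\xi_j|$. The weighted mean of the noise at lag $t$ is

$$
m_t=\mathbb E[\tilde\eta_t\xi_0]/\bar\eta .
$$

We call $(\xi,\tau)$, with $\tau\ge0$ an integer, a **witness** if

$$
\rho:=-m_\tau>0\qquad\text{and}\qquad\Delta:=m_{\tau+1}-m_\tau>0 .
$$

**Lemma 2.** *Every responsive stationary rule has a witness.*

*Proof.* Choose $t$ such that $g(e_0)=\mathbb E[\tilde\eta_t\mid e_0]-\bar\eta$ is not almost surely zero. Let $\xi=\pm e$ with $e\sim\mu$, choosing the sign so that

$$\mathbb E[\xi\mid e]=-(e_{\min}/\eta_{\max})\,g(e).$$

This is possible because $|g|\le\eta_{\max}$. Then $\mathbb E\xi=0$ and $\bar\eta m_t=-(e_{\min}/\eta_{\max})\mathbb Eg^2<0$.

The variables $\xi_{-j}$ are orthogonal and $\bar\eta m_j=\mathbb E[\tilde\eta_0\xi_{-j}]$. Bessel's inequality therefore gives $m_j\to0$. Take the first $\tau\ge t$ with $m_{\tau+1}>m_\tau$. ∎

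Given a witness, define

$$
\Lambda=\frac{\gamma^{2\tau+3}\rho}{2(\tau+2)(1-\gamma)}.\tag{4}
$$

**Theorem 3.** *Fix $\gamma\in(0,1)$, $\delta\in(0,1/2)$, a responsive stationary rule and a witness $(\xi,\tau)$. There is a family of two-action MDPs with the following properties. Each MDP has i.i.d. zero-mean errors $\epsilon_k=\xi_kw$, for a fixed vector $w$ of norm one.*

1. ***Oscillation.*** *In one MDP with at most $2\tau+8$ states, with probability at least $1-\delta$, we have $\liminf_kL_k=0$ while $L_k\ge\Lambda$ on a set of iterations of positive lower density.*
2. ***Doubly exponential time.*** *For every $n$ there is an MDP with $O(n)$ states in which, with probability at least $1-\delta$, we have $L_k\to0$ but $L_k\ge\Lambda$ for all $k\le\exp(2^n)$.*
3. ***Hardness.*** *It is PSPACE-hard to distinguish the MDPs in which $\Pr(L_k\to0)\ge1-\delta$ from those in which $\Pr(L_k\ge\Lambda\text{ for all }k)\ge1-\delta$.*

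*All rewards, transition probabilities and entries of $w$ come from one finite set, which depends only on the data fixed above. On every MDP of the family, any constant coefficient $\lambda$ gives $L_k\to0$ almost surely and $\mathbb EL_k\le C_\lambda/\sqrt k$, with $C_\lambda$ independent of the MDP.*

*Proof.* See Section 4. ∎

For GVI, the witness is explicit.

**Corollary 4.** *Let $\beta=\alpha_2^{-2}$. Let $\xi=\beta$ with probability $1/(\beta+1)$, and $\xi=-1$ otherwise. For all $\alpha_1,\alpha_2,\lambda_0$, Theorem 3 holds for rule (3) with*

$$
\tau=1,\qquad\Lambda\ge\frac{\gamma^5(1-\alpha_2)}{24(1-\gamma)} .
$$

*The errors are noise in the reward of one state, and the oscillating MDP has nine states. For the lagged rule, the theorem holds with $\tau=2$ and $\Lambda\ge\gamma^7(1-\alpha_2)/(32(1-\gamma))$.*

*Proof.* Since $\alpha_2^2\beta=1$, unrolling (3) gives $\lambda_k=\alpha_1\max(e_k,\alpha_2e_{k-1})$ for all large $k$. So the rule is stationary, $\bar\eta\le1/\alpha_1$ and $m_2=0$.

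If $e_1=\beta$, then $\tilde\eta_1$ does not depend on $\xi_0$. If $e_1=1$, then $\tilde\eta_1$ equals $1/\alpha_1$ when $\xi_0=-1$ and $\alpha_2/\alpha_1$ when $\xi_0=\beta$. Hence

$$
\bar\eta m_1=-\Big(\frac{\beta}{\beta+1}\Big)^2\frac{1-\alpha_2}{\alpha_1},\qquad\text{so}\qquad\rho=\Delta\ge\frac{1-\alpha_2}{4}.
$$

The lagged rule shifts every lag by one. The claims about the states follow from the construction in Section 4. ∎

Under the lagged rule, $\sum_{j\le k}\eta_j\epsilon_j$ is a martingale with bounded increments. Thus both the plain and the weighted average of the errors tend to zero, and yet the loss can stay above $\Lambda$. The variation term in (2) therefore cannot be replaced by any remainder that vanishes with $k$, even for i.i.d. zero-mean errors.

## 4. Value Iteration as Fictitious Play

A **network** consists of $N$ gates, an initial vector $y^0\in\{0,1\}^N$, and affine maps

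$$
F_i(y)=b_i+\sum_{l=1}^NM_{il}y_l .
$$

Its *weight* is $\max_i\big(|b_i|+\sum_l|M_{il}|\big)$.

A **$\theta$-trajectory** is a locally Lipschitz path $x(u)\in\mathbb R^N$ together with a measurable path $y(u)\in[0,1]^N$, for $u\ge0$, such that

$$
x(0)=2y^0-\mathbf 1,\qquad \dot x=F(y)-x\ \text{ a.e.},\qquad y_i=\begin{cases}1&\text{if }x_i>\theta,\\0&\text{if }x_i<-\theta.\end{cases}\tag{5}
$$

In these two cases we say that gate $i$ *reads* 1 or 0. When $|x_i|\le\theta$, the value $y_i\in[0,1]$ is unconstrained.

If $M$ has zero diagonal, $F_i$ is the payoff of action 1 minus that of action 0 for player $i$ in a polymatrix game. Every two-action polymatrix game gives such a network. In logarithmic time, $x_i$ is then this payoff difference averaged over past play, including an initial belief. So (5) is fictitious play with $\theta$-approximate best responses.

**Theorem 5.** *Fix the data of Theorem 3, together with $W\ge1$ and $\theta\in(0,1)$. For every network of weight at most $W$ and every gate $i^*$, there is a two-action MDP with at most $N+2\tau+5$ states, among them $s_1,\dots,s_N$, and with errors $\epsilon_k=\xi_kw$, $\|w\|=1$, for which the following holds.*

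*We have $L_0=L_1\ge\Lambda$. With probability at least $1-\delta$, there are $K\ge2$ and a $\theta$-trajectory such that, for every $k\ge2$, at time $u_k=\ln\frac{K+k-2}{K}$:*

- *(a) $|\pi_k(1|s_i)-y_i|\le\theta$ for every gate $i$;*
- *(b) if gate $i^*$ reads 0, then $L_k\ge\Lambda$;*
- *(c) if all gates read 1, then $L_k\le Ce^{-ck}$.*

*The constants $c,C>0$ and the reward bound do not depend on the network. For networks with integer coefficients, the numerical data of the MDP lie in a fixed finite set.*

*Proof.* See Appendix A for the analysis of the following construction. ∎

**The construction.** The parameters are small numbers $\kappa,p>0$ and a large number $B$, with $\kappa W\le1/4$ and $p\gamma^{-\tau}\le1/4$. Rewards are zero unless specified. At the following states the two actions are identical:

- a terminal state $\bot$, which is absorbing;
- a bonus state $\top$, which pays $B$ and moves to $\bot$;
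- two lines $\ell_\tau\to\dots\to\ell_1\to o$ and $\ell'_\tau\to\dots\to\ell'_1\to o$, where we set $\ell_0=\ell_0'=o$;
- a reference state $s_0$, which moves to $s_0$, $\ell'_\tau$ and $\bot$ with probabilities $1/4$, $1/4$ and $1/2$.

The two actions at a gate state $s_i$ are copies of the action at $s_0$, changed in three ways. Here $M^\pm_{il}=\max(\pm M_{il},0)$.

1. Action 1 redirects probability $p\gamma^{-\tau}$ from $\ell'_\tau$ to $\ell_\tau$, and pays $p\rho+\gamma\kappa p\Delta b_i$.
2. For each $l$, action 1 redirects probability $\kappa M^+_{il}$ from $s_0$ to $s_l$. Action 0 does the same with $\kappa M^-_{il}$.
3. Action $1-y_i^0$ redirects probability $1/2$ from $\bot$ to $\top$, and its reward is reduced by $\gamma B/2$.

At the output state $o$, action $a$ follows the transition law of $(s_{i^*},a)$ with probability $1-\gamma$. With probability $\gamma$ it moves to $\ell_\tau$ if $a=1$, and to $\ell'_\tau$ if $a=0$. Its reward is $(1-\gamma)r(s_{i^*},a)+a\gamma^{\tau+1}\rho$.

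If $\tau\ge1$, let $w=1$ at $\ell_1$ and $w=0$ elsewhere. There are then $N+2\tau+4$ states. If $\tau=0$, let $w(s_i,1)=p$ for $i\ge1$ and $w(o,1)=(1-\gamma)p+\gamma$. In that case add one unreachable copy of $\bot$ with $w=1$, and let $w=0$ elsewhere.

The idea is as follows. Action 1 at a gate has an estimated advantage close to $p(\rho+\xi_{k-\tau})$. The gate itself weights this by $\eta_k$, which gives mean zero, so it is indifferent to its own reward. Its predecessors receive the same quantity one iteration later and weight it by $\eta_{k+1}$, which gives weighted mean $p\Delta>0$. Each gate therefore acts only on the signals of its successors, while sending a signal of full strength to its predecessors. The third change has no effect on true values and serves only to set the initial condition.

**Two networks.** From now on, $\theta=1/100$ and $W=13$. The *ring* of length $R\ge3$ has gates $c_1,\dots,c_R$, initial vector $0$, and

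$$
F_1=1-2y_R,\qquad F_i=2y_{i-1}-1\quad(2\le i\le R).
$$

For $R=3$ this is the matching pennies game of Jordan (1993).

**Lemma 6.** *Along every $\theta$-trajectory of the ring, time splits into consecutive intervals, called ticks $1,2,\dots$, with lengths in $[1/3,1]$. In tick $j$, the gate with index $j$ modulo $R$ keeps its reading for the first $0.3$ time units and ends with the opposite reading. All other gates keep their readings throughout the tick.*

**Lemma 7.** *Let $G$ map bit strings to bit strings of the same length, and be computed by a Boolean circuit of size $n$, counting inputs and gates. Let $\chi_0$ have first bit 0, and put $\chi_{j+1}=G(\chi_j)$. Let $T\le\infty$ be the first $j$ for which $\chi_j$ has first bit 1.*

*In polynomial time one can construct an integer network of weight at most 13, with $O(n)$ gates and a distinguished gate $h$, such that along every $\theta$-trajectory:*

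- *$h$ reads 0 at all times $u\le T$;*
- *if $T<\infty$, all gates read 1 from some time on.*

*Proof of Lemmas 6 and 7.* See Appendix B. ∎

**Proof of Theorem 3.** For part 1, apply Theorem 5 to the ring with $R=3$ and $i^*=c_1$. All gates read 1 during the first $0.3$ time units of ticks $4,10,16,\dots$. Since $u_k\to\infty$ and $u_{k+1}-u_k\to0$, statement (c) gives $\liminf L_k=0$.

Gate $c_1$ reads 0 during ticks 5 and 6 modulo 6. These intervals have length at least $2/3$, and one ends at least every 6 time units. Since $K+k-2=Ke^{u_k}$, they contain at least $(1-e^{-2/3})e^{-6}k-O(1)$ of the first $k$ iterations. Statement (b) applies to each of these.

For parts 2 and 3, apply Theorem 5 to the network of Lemma 7 with $i^*=h$. Since $u_k\le\ln k$, with probability at least $1-\delta$ we have

$$
L_k\ge\Lambda\ \text{ for all }k\le e^T,\qquad\text{and}\qquad L_k\to0\ \text{ if }T<\infty .
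$$

For part 2, let $G$ increment an $(n+1)$-bit counter that starts at zero, with the most significant bit first. The circuit has size $O(n)$ and $T=2^n$.

For part 3, let $G$ be the one-step map on configurations of a polynomial-space Turing machine, with an extra first bit that is set on acceptance. This map has a polynomial-size circuit, constructible in polynomial time. The machine accepts exactly when $T<\infty$.

The claim about constant coefficients follows from Proposition 8 below, the strong law of large numbers, and $\mathbb E|\sum_{j\le k}\xi_j|\le e_{\max}\sqrt k$. ∎

## 5. Removing the Coefficient Ratio

GVI is implemented in the variable $\tilde q_k=\ln\pi_k+\eta_kq_k$. In this variable, (1) becomes

$$
\tilde q_{k+1}=\ln\pi_{k+1}+\frac{r+\epsilon_{k+1}}{\lambda_{k+1}}+\frac{\lambda_k}{\lambda_{k+1}}\,\gamma P\langle\pi_{k+1},\tilde q_k-\ln\pi_{k+1}\rangle .
$$

The ratio $\lambda_k/\lambda_{k+1}$ is what gives an old error a new weight each time it moves back one state. Deleting the ratio amounts to replacing the last line of (1) by

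$$
q_{k+1}=r+\gamma\frac{\lambda_{k+1}}{\lambda_k}Pv_k+\epsilon_{k+1}.\tag{6}
$$

For a constant coefficient, nothing changes.

**Proposition 8.** *For any positive coefficients and any errors, the iteration with update (6) satisfies, for $k\ge1$,*

$$
L_{k+1}\le\frac{2}{(1-\gamma)Z_k}\Bigg(\Big\|\sum_{j=1}^k\eta_j\epsilon_j\Big\|+\sum_{j=1}^k\gamma^{k-j+1}\eta_j\|r+\epsilon_j\|+\frac\gamma2\ln|\mathcal A|\Bigg).
$$

*Proof.* See Appendix C. ∎

There is no variation term. Suppose the errors are bounded and the $\eta_k$ lie in a compact subinterval of $(0,\infty)$. Then the last two terms contribute $O(1/k)$. In particular, the lagged GVI rule with update (6) has $L_k\to0$ almost surely on all the instances of Corollary 4.

If instead the weighted average of the errors converges to a nonzero vector $\bar\epsilon$, apply the proposition to the reward $r+\bar\epsilon$. The policies are then asymptotically optimal for that fixed reward. So with update (6), the bias is once again just a shift of the reward.

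## 6. Related Work and Discussion

Error averaging by KL regularization was developed by Azar et al. (2012) and Vieillard et al. (2020a). Proposition 8 adapts the telescoping argument of the latter paper. The logarithmic-policy parametrization is due to Vieillard et al. (2020b). Later guarantees include minimax sample complexity with fixed KL and entropy coefficients (Kozuno et al., 2022), and convergence of policy mirror descent with one-step evaluation (Liu et al., 2025). These do not cover weights that react to the realized error norms. The tightness examples for approximate dynamic programming of Lesner and Scherrer (2013) choose the errors adversarially, whereas ours are i.i.d. and centered.

Bias from noise-dependent weights is known in other settings. Reddi et al. (2018) show that Adam can converge to a wrong point by discounting rare large gradients, and the lottery of Corollary 4 is in that spirit. Fujimoto et al. (2020) analyze the bias of prioritized replay. A disagreement between successive decision makers also underlies time-inconsistent control, where policy iteration can cycle (Cao and Wang, 2026). In our examples the objective is an ordinary discounted return, and the algorithm creates the disagreement.

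Cycling of fictitious play goes back to Shapley (1964) and Jordan (1993). Its description in logarithmic time is standard; see Gaunersdorfer and Hofbauer (1995). Anagnostides et al. (2026) prove a doubly exponential lower bound for fictitious play in multi-player potential games, at an accuracy exponentially small in the number of players. Simulating discrete computation by a clocked continuous-time network is also an established method (Šíma and Orponen, 2003). Lemma 7 uses this method with standard latches, and we prove it because we need a tolerance $\theta$ independent of the network size. The new ingredient is Theorem 5, which produces these dynamics within a single-agent discounted MDP from zero-mean noise alone. In Theorem 3, the discount factor, reward bound, noise law and loss level all stay fixed as the instance grows.

The results have the following limits.

- They concern one-step evaluation and rules that observe the true error norms, as (3) does. We prove nothing about the temporal-difference proxy or the deep implementation of GVI.
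- Rules whose response fades with time are not covered, nor are error norms that approach zero or are unbounded.
- The reward bound in our MDPs depends on the rule, the noise, $\gamma$ and $\delta$.
- Proposition 8 takes the errors as given. It does not say how update (6) would change the errors of a function approximator.

## 7. Conclusion

For i.i.d. error norms bounded away from zero and infinity, a stationary KL rule faces a dichotomy. Either it gains nothing over uniform averaging in the sense of Proposition 1, or some zero-mean noise with those norms lets it simulate any polynomial-space computation. In the second case, which includes the GVI rule, the loss can oscillate forever or take doubly exponential time to vanish. A convergence guarantee for all such noise therefore requires a change to the algorithm. Using lagged error norms and deleting the coefficient ratio is one such change.

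## Appendix A. Proof of Theorem 5

We first need an averaging lemma that holds even for weights chosen after seeing the noise.

**Lemma 9.** *Let $\tilde g_j=\varphi(\xi_j,\xi_{j-1},\dots)$ be bounded with mean zero. Suppose $|g_j|\le\Gamma$ and $g_j-\tilde g_j\to0$ almost surely. For every $\omega>0$, there are a deterministic integer $J$ and an almost surely finite random variable $Y$ such that, simultaneously for all $k$ and all sequences $z_j\in[0,1]$,*

$$
\Big|\sum_{j=1}^kg_jz_j\Big|\le\omega k+\Gamma J\sum_{j<k}|z_{j+1}-z_j|+Y .
$$

*Proof.* By the mean ergodic theorem, choose $J$ with $\mathbb E|\sum_{j=1}^J\tilde g_j|\le\omega J/2$. Split the indices into blocks of length $J$. The block sums of $\tilde g$ form a stationary ergodic sequence. By Birkhoff's theorem and $g_j-\tilde g_j\to0$, the absolute block sums of $g$ over the first $n$ blocks total at most $\omega nJ+Y'$ for all $n$, with $Y'$ almost surely finite.

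In each complete block, replace $z_j$ by its first value. This costs at most $\Gamma J$ times the variation of $z$ in that block. The last incomplete block contributes at most $\Gamma J$. ∎

Below, $O(\cdot)$ hides constants that depend only on $\gamma$, $W$, the rule and the witness. They do not depend on $\kappa$, $p$, $B$ or the network. Since $\|\epsilon_k\|=|\xi_k|$, the sequence $(\eta_k)$ does not depend on these either.

**Step 1: the exact recursion.** Put $\zeta_k=\rho+\xi_{k-\tau}$ for $k>\tau$, and $\zeta_k=\rho$ for $k\le\tau$.

If $\tau\ge1$, induction along the lines gives

$$v_{k-1}(\ell_\tau)-v_{k-1}(\ell'_\tau)=\gamma^{\tau-1}(\zeta_k-\rho).$$

Redirecting probability from $\ell'_\tau$ to $\ell_\tau$ thus raises $q_k$ by $\gamma^\tau(\zeta_k-\rho)$ times that probability. If $\tau=0$, the errors have exactly this effect. Also $v_0(\top)=0$ and $v_k(\top)=B$ for $k\ge1$, so the third change matters only at $k=1$.

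Let $V_k(i)=v_k(s_i)-v_k(s_0)$. For $k\ge2$,

$$
\begin{aligned}
q_k(s_i,0)-v_k(s_0)&=\gamma\kappa\sum_lM_{il}^-V_{k-1}(l),\\
q_k(s_i,1)-v_k(s_0)&=p\zeta_k+\gamma\kappa p\Delta b_i+\gamma\kappa\sum_lM^+_{il}V_{k-1}(l).
\end{aligned}\tag{7}
$$

For $k=1$ the same formulas hold with $V_0=0$, except that $\gamma B/2$ is subtracted for action $1-y_i^0$.

Let $D_k(s)=q_k(s,1)-q_k(s,0)$ and $X_k(s)=\sum_{j=1}^k\eta_jD_j(s)$. Then $X_k(s)$ is the log-odds of action 1 under $\pi_{k+1}(\cdot|s)$. By the definition of the output state,

$$
D_k(o)=(1-\gamma)D_k(s_{i^*})+\gamma^{\tau+1}\zeta_k.\tag{8}
$$

**Step 2: linearization.** Since $\pi_1$ is uniform, $v_1(s_i)$ is within $\lambda_1\ln2$ of $\max_aq_1(s_i,a)$. Hence $\|V_1\|=O(1)$, uniformly in $B$.

For $k\ge2$, $v_k(s_i)$ lies between the two action values. So (7) gives $\|V_k\|\le O(p)+\|V_{k-1}\|/4$, and therefore

$$
\|V_k\|=O(p+4^{-k})\quad(k\ge1),\qquad D_k(s_i)=O(p+4^{-k})\quad(k\ge2).
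$$

Put $z_k(i)=\pi_k(1|s_i)$. The logistic function is Lipschitz, so

$$
|z_{k+1}(i)-z_k(i)|=O(p+4^{-k}).\tag{9}
$$

Hoeffding's lemma gives $0\le\eta^{-1}\ln(1-z+ze^{\eta D})-zD\le\eta D^2/8$. Thus, for $k\ge2$,

$$v_k(s_i)=q_k(s_i,0)+z_k(i)D_k(s_i)+O\big(D_k(s_i)^2\big).$$

Together with (7), this yields

$$
V_k(i)=p\,z_k(i)\zeta_k+O\big(p(\kappa+p)+4^{-k}\big).\tag{10}
$$

Both (9) and (10) hold trivially for $k=1$. Substituting (10) into (7) and summing gives

$$
\begin{aligned}
X_k(s_i)={}&(2y_i^0-1)\frac{\eta_1\gamma B}{2}+p\sum_{j=1}^k\eta_j\zeta_j\\
&+\gamma\kappa p\sum_{j=2}^k\Big(\eta_j\Delta b_i+\eta_j\zeta_{j-1}\sum_lM_{il}z_{j-1}(l)\Big)+O\big(\kappa p(\kappa+p)k+1\big).
\end{aligned}\tag{11}
$$

**Step 3: averaging.** For $j>\tau+1$, the definition of a witness gives

$$
\mathbb E[\tilde\eta_j\zeta_j]=\bar\eta(\rho+m_\tau)=0,\qquad\mathbb E[\tilde\eta_j\zeta_{j-1}]=\bar\eta(\rho+m_{\tau+1})=\bar\eta\Delta .
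$$

By the ergodic theorem, $\sum_{j\le k}\eta_j\zeta_j$ and $\sum_{j\le k}(\eta_j-\bar\eta)$ are $o(k)$ almost surely. Apply Lemma 9 to $g_j=\eta_j\zeta_{j-1}-\bar\eta\Delta$ with weights $z_{j-1}(l)$, and bound their variation by (9). Define

$$
\nu=\gamma\kappa p\bar\eta\Delta,\qquad K=\frac{\eta_1\gamma B}{2\nu}.
$$

Dividing (11) by $\nu$ gives

$$
\frac{X_k(s_i)}{\nu}=(2y_i^0-1)K+\sum_{j=2}^kF_i(z_j)+O(\kappa+\omega+Jp)\,k+o(k).
$$

Here we replaced $F_i(z_{j-1})$ by $F_i(z_j)$, which changes the sum by at most $W$. The $o(k)$ term has a bound that depends on the noise and on $\kappa,\omega,p$, but not on $B$, $i$ or the network.

Put $\theta_1=\theta/(4W+8)$. Choose $\kappa$ and $\omega$ small, which fixes $J$, and then choose $p$ small. Using also (8), we obtain an almost surely finite $Y$, not depending on $B$ or the network, such that for all $k\ge1$ and all $i$,

$$
\begin{aligned}
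\Big|\frac{X_k(s_i)}\nu-(2y_i^0-1)K-\sum_{j=2}^kF_i(z_j)\Big|&\le\theta_1k+Y,\\
\Big|\frac{X_k(o)}{(1-\gamma)\nu}-\frac{X_k(s_{i^*})}{\nu}\Big|&\le\theta_1k+Y .
\end{aligned}\tag{12}
$$

Finally, note that $K\ge K_0:=\eta_{\min}\gamma B/(2\nu)$. Choose $B$ so large that $K_0\ge2$, $e^{-\nu\theta K_0/2}\le\theta_1$, and

$$
\Pr(2Y+W\le\theta K_0/4)\ge1-\delta .
$$

We work on this event. All parameters have been chosen independently of the network. This gives the claims on the reward bound and on the finite set of numerical data.

**Step 4: the trajectory.** Round $z_k(i)$ to 0 if it is at most $\theta_1$, and to 1 if it is at least $1-\theta_1$. Otherwise leave it unchanged. For $t\in[K+k-2,K+k-1)$ with $k\ge2$, let $\hat y(t)$ be the rounded vector $z_k$, and set

$$
\hat X(t)=(2y^0-\mathbf 1)K+\int_K^tF(\hat y(t'))\,dt' .
$$

On this interval $k\le t$ and $K_0\le t$. By (12), both

$$
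\Big|\hat X_i(t)-\frac{X_{k-1}(s_i)}\nu\Big|\qquad\text{and}\qquad\Big|\hat X_{i^*}(t)-\frac{X_{k-1}(o)}{(1-\gamma)\nu}\Big|
$$

are at most $(W+2)\theta_1t+2Y+W\le\theta t/2$.

If $\hat X_i(t)>\theta t$, it follows that $z_k(i)\ge1-e^{-\nu\theta t/2}\ge1-\theta_1$, so $\hat y_i(t)=1$. The case $\hat X_i(t)<-\theta t$ is symmetric. Hence

$$
x(u)=\frac{\hat X(Ke^u)}{Ke^u},\qquad y(u)=\hat y(Ke^u)
$$

is a $\theta$-trajectory, and (a) holds.

Put $c=(1-\gamma)\nu\theta/2$. The same estimates show that if gate $i$ reads $a$ at time $u_k$, then $\pi_k(a|s_i)\ge1-e^{-ck}$. If $i^*$ reads $a$, then also

$$
\pi_k(a|o)\ge\max(1/2,\ 1-e^{-ck}).\tag{13}
$$

**Step 5: the loss.** For any policy $\pi$, the true values satisfy (7) with $\zeta_k$ replaced by $\rho$ and $V_{k-1}(l)$ replaced by $v_\pi(s_l)-v_\pi(s_0)$. As in Step 2, these differences are $O(p)$. Thus

$$
q_\pi(s_i,1)-q_\pi(s_i,0)=p\rho+O(\kappa p)>0,
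$$

provided $\kappa$ was chosen small enough in Step 3. The analogue of (8) then gives $q_\pi(o,1)-q_\pi(o,0)\ge\gamma^{\tau+1}\rho$.

So always playing action 1 is optimal, and

$$
\|q_*-q_\pi\|\le\frac{2\|r\|}{(1-\gamma)^2}\max_{s\in\{s_1,\dots,s_N,o\}}\pi(0|s).
$$

With Step 4, this proves (c).

For the lower bound, put $g=v_*-v_\pi\ge0$. We have $g(\ell_\tau)=g(\ell'_\tau)=\gamma^\tau g(o)$, and both actions at $o$ enter these states with probability at least $\gamma$. Therefore

$$
g(o)\ge\pi(0|o)\gamma^{\tau+1}\rho+\gamma^{\tau+2}g(o),\qquad(q_*-q_\pi)(o,1)\ge\gamma^{\tau+2}g(o).
$$

Since $1-\gamma^{\tau+2}\le(\tau+2)(1-\gamma)$, we obtain $\|q_*-q_\pi\|\ge2\Lambda\,\pi(0|o)$. With (13) this proves (b). As $\pi_0=\pi_1$ is uniform, it also gives $L_0=L_1\ge\Lambda$. ∎

## Appendix B. Proofs for the Networks

### Proof of Lemma 6

For an integer $j=nR+i$ with $1\le i\le R$, put $\tilde x_j=(-1)^nx_i$ and $\sigma_j=(-1)^n(2y_i-1)$. Then

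$$
\dot{\tilde x}_j=\sigma_{j-1}-\tilde x_j,\qquad\tilde x_{j+R}=-\tilde x_j,\qquad|\tilde x_j|\le1,\qquad|\sigma_j|\le1,
$$

and $\sigma_j$ is the sign of $\tilde x_j$ whenever $|\tilde x_j|>\theta$.

We construct times $t_0=0<t_1<\cdots$ such that, at time $t_j$,

$$
\tilde x_j\ge2\theta,\qquad\tilde x_{j+1}\le-0.4,\qquad\tilde x_{j+2},\dots,\tilde x_{j+R-1}\le-0.3.\tag{14}
$$

This holds at $t_0$. Assume it at $t_j$, and let $u^*$ be the first later time at which $\tilde x_{j+2}$ reaches $-\theta$, or $\infty$ if there is none.

On $[t_j,u^*)$, we see successively that $\tilde x_{j+3},\dots,\tilde x_{j+R}$ obey $\dot{\tilde x}=-1-\tilde x$. They are nonincreasing and stay below $-\theta$. In particular $\sigma_j=1$, so $\dot{\tilde x}_{j+1}=1-\tilde x_{j+1}$.

Let $u'$ and $t_{j+1}$ be the times at which the solution of this last linear equation reaches $-\theta$ and $2\theta$. With $A=1-\tilde x_{j+1}(t_j)\in[1.4,2]$,

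$$
u'-t_j=\ln\frac A{1.01}>0.3,\qquad t_{j+1}-t_j=\ln\frac A{0.98}\in[1/3,1],\qquad t_{j+1}-u'<0.031 .
$$

Before $\min(u',u^*)$ we have $\sigma_{j+1}=-1$, so $\tilde x_{j+2}$ is nonincreasing. Hence $u^*>u'$ and

$$
\tilde x_{j+2}(u')\le-1+0.7\cdot\frac{1.01}{1.4}=-0.495 .
$$

Its speed is at most 2, so it stays below $-0.4$ on $[u',t_{j+1}]$. Thus $u^*>t_{j+1}$. Finally,

$$\tilde x_{j+R}(t_{j+1})\le-1+\frac{0.98^2}{1.4}<-0.3.$$

This proves (14) at $t_{j+1}$. The interval $[t_j,t_{j+1}]$ is tick $j+1$ and has the stated properties. ∎

### Proof of Lemma 7

**Gates.** A *literal* is $y_l$, $1-y_l$, 0 or 1. The gate $\mathrm{MAJ}(f_1,f_2,f_3)$ on three literals has $F=2(f_1+f_2+f_3)-3$. Define

$$\mathrm{AND}=\mathrm{MAJ}(\cdot,\cdot,0),\qquad \mathrm{OR}=\mathrm{MAJ}(\cdot,\cdot,1),\qquad \mathrm{COPY}=\mathrm{MAJ}(\cdot,0,1).$$

The ring consists of COPY gates. We may assume that the circuit consists of two-input AND and OR gates with possibly negated inputs.

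A gate is *forced* to $a$ when two of its literals equal $a$. In that case $(2a-1)F\ge1$, whatever the third literal is. Since $|x_i|\le13$ and $1-14e^{-3}>\theta$, equation (5) gives two facts.

- **Settling.** A gate forced to $a$ throughout an interval reads $a$ from 3 time units after its start until its end.
- **Holding.** Suppose a gate reads $a$ at the start of an interval, and within the interval it is forced to $a$ whenever it reads $a$. Then it reads $a$ throughout, because $(2a-1)x_i$ cannot fall below the smaller of 1 and its initial value.

**The basic network.** Put $Q=5n+40$. Superscripts below are read modulo 2. The network contains:

- a ring of length $2Q$;
- two pulses, $\phi^0=\mathrm{AND}(c_1,\neg c_Q)$ and $\phi^1=\mathrm{AND}(\neg c_1,c_Q)$;
- two registers $A^0,A^1$, and two copies of the circuit, where copy $j$ takes its input from $A^j$;
- for each bit of $A^{j+1}$, with $d$ the corresponding output of copy $j$, two auxiliary gates $\mathrm{AND}(d,\phi^j)$ and $\mathrm{OR}(d,\neg\phi^j)$;
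- a gate $g$, the OR of the first bits of the two registers;
- a chain $h_0=\mathrm{OR}(h_0,g)$ and $h_i=\mathrm{COPY}(h_{i-1})$ for $1\le i\le40$, with $h=h_{40}$.

Each register bit is the MAJ of itself and its two auxiliary gates.

Initially both registers hold $\chi_0$, and the circuit gates hold their correct values on $\chi_0$. The auxiliary OR gates hold 1, and all remaining gates hold 0.

**One round.** Round $j\ge0$ consists of the $2Q$ ticks that begin at time $U_j=t_{2Qj}$. It lasts at least $2Q/3\ge3n+26$ time units. Number its ticks $1,\dots,2Q$. By Lemma 6:

- $\phi^{j+1}$ is forced to 0 throughout the round;
- $\phi^j$ is forced to 1 in ticks $2,\dots,Q-1$, which cover $[U_j+1,U_j+13]$;
- $\phi^j$ is forced to 0 in the last $Q$ ticks, which last at least 13 time units.

We claim that the following holds at time $U_j$. Register $A^j$ reads $\chi_j$, and $A^{j+1}$ reads $\chi_{j-1}$, where $\chi_{-1}=\chi_0$. Copy $j$ reads its correct values. Both pulses read 0, and every auxiliary AND and OR reads 0 and 1, respectively. This is true for $j=0$. Assume it for $j$.

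The pulse $\phi^{j+1}$ holds at 0, so the auxiliary gates of $A^j$ hold. Each bit of $A^j$ agrees with one of its auxiliary gates, so it holds too. Then copy $j$ holds, and its outputs read $\chi_{j+1}$ throughout the round.

Consider a bit of $A^{j+1}$ whose datum is $d$. One of its auxiliary gates, the AND if $d=0$ and the OR if $d=1$, reads $d$ throughout the round. So once the bit reads $d$, it does so for the rest of the round. By settling:

- $\phi^j$ reads 1 on $[U_j+4,U_j+13]$;
- both auxiliary gates read $d$ on $[U_j+7,U_j+13]$;
- the bit reads $d$ by time $U_j+10$.

Copy $j+1$ then settles by time $U_j+10+3n\le U_{j+1}$. During the last $Q$ ticks, $\phi^j$ settles to 0, and the auxiliary gates settle to 0 and 1. This proves the claim for $j+1$.

**The chain.** A register bit that is rewritten with its current value keeps its reading. Hence the first bits of both registers read 0 until time $U=U_{T-1}$, and forever if $T=\infty$. Up to that time $g$ reads 0, and every $h_i$ has $x=-1$ exactly.

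Let $T<\infty$. In round $T-1$, the first bit of a register reads 1 from time $U+10$. Then $g$ reads 1 from time $U+13$, and $h_0$ reads 1 at time $U+16$.

For $i\ge1$, the gate $h_i$ stays at $x=-1$ until $h_{i-1}$ first fails to read 0. Its speed is at most 2, so it reads 0 for at least $0.49$ further time units. Therefore $h$ reads 0 on $[0,U+19]$. Since $U\ge26(T-1)$, this interval contains $[0,T]$.

**The final network.** Add $4y_h$ to every $F_i$. The weight is at most $3+6+4=13$.

Until $h$ first fails to read 0, a trajectory of the final network is also a trajectory of the basic network. This initial part extends to a full trajectory of the basic network: continue with each $y_i$ a fixed Lipschitz function of $x_i$ that satisfies (5). The analysis above applies to this extension. So, in the final network too, $h$ reads 0 on $[0,U+19]$, or forever if $T=\infty$.

If $T<\infty$, then $h_0$ reads 1 at time $U+16$. The added term is nonnegative, so settling and holding at the value 1 remain valid. Hence $h_0$ reads 1 forever, and $h_1,\dots,h_{40}$ follow in turn. From then on $F_i\ge-3+4=1$ for every gate, and all gates settle to 1. ∎

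## Appendix C. Proof of Proposition 8

Put

$$
S_k=\sum_{j=1}^k\eta_jq_j,\qquad E_k=\sum_{j=1}^k\eta_j\epsilon_j,\qquad\Phi_k=\ln\Big(\frac1{|\mathcal A|}\sum_ae^{S_k(\cdot,a)}\Big).
$$

Then $\pi_{k+1}\propto e^{S_k}$, $\Phi_0=0$, and $\eta_kv_k=\Phi_k-\Phi_{k-1}$ for $k\ge1$. Update (6) says

$$\eta_jq_j=\eta_j(r+\epsilon_j)+\gamma P(\eta_{j-1}v_{j-1}).$$

Summing over $j\le k$ and using $v_0=0$ gives

$$
S_k=Z_kr+\gamma P\Phi_k+E_k-\gamma P(\eta_kv_k).
$$

Since $\|v_j\|\le\|q_j\|$, the same recursion gives $\|\eta_kv_k\|\le\sum_{j=1}^k\gamma^{k-j}\eta_j\|r+\epsilon_j\|$.

For an optimal policy $\pi_*$, we have

$$
\langle\pi_*,S_k\rangle-\ln|\mathcal A|\ \le\ \Phi_k=\langle\pi_{k+1},S_k\rangle-\mathrm{KL}(\pi_{k+1}\|\pi_0)\ \le\ \langle\pi_{k+1},S_k\rangle .
$$

Put $\bar q=S_k/Z_k$ and $R_k=(\|E_k\|+\gamma\|\eta_kv_k\|)/Z_k$. It follows that

$$
T_{\pi_*}\bar q-R_k-\frac{\gamma\ln|\mathcal A|}{Z_k}\ \le\ \bar q\ \le\ T_{\pi_{k+1}}\bar q+R_k .
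$$

Iterating both inequalities, using the monotonicity of the Bellman operators, gives

$$
0\le q_*-q_{\pi_{k+1}}\le\frac1{1-\gamma}\Big(2R_k+\frac{\gamma\ln|\mathcal A|}{Z_k}\Big).
$$

Substituting the bound on $\|\eta_kv_k\|$ completes the proof. ∎
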